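\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\E}{\mathrm E}
\newcommand{\Pp}{\mathrm P}
\newcommand{\Q}{\mathrm Q}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\post}{\Pi^{\mathrm{ABC}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\seeproof}[1]{\begin{proof}See Appendix~\ref{#1}.\end{proof}}

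\title{On the simulation cost of minimax-rate approximate Bayesian computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Bayesian computation (ABC) posteriors can contract at minimax rates in nonparametric problems, but the known guarantees use exponentially many simulations. We determine how much of this cost a better sampler can remove. Given $n$ observations and $N\ge n^C$ synthetic datasets of size $m\ge n$, the best contraction rate of an ABC posterior that can be sampled within the budget is
\[
 n^{-\alpha/(2\alpha+d)}+(m\log N)^{-\alpha/(2\alpha+2d)}
\]
over Sobolev classes of smoothness $\alpha$ in dimension $d$. We prove this for series regression with $g$-and-$k$ errors and for compound Poisson decompounding. The lower bound holds for log-concave priors and for all summaries, kernels, tolerances and adaptive proposals, so it covers Markov chain and sequential Monte Carlo. An annealed ABC Markov chain attains it. When $m=n$, exponential cost is therefore necessary for the minimax rate, and a polynomial budget doubles the dimension in the exponent. The minimax rate is available at polynomial cost exactly when $m\gtrsim n^{1+d/(2\alpha+d)}/\log n$. For $K$ Gaussian means we also find the sharp constant: the smallest attainable inflation of the posterior variance is asymptotically $(1-N^{-2/K})^{-1}$.
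\end{abstract}

\section{Introduction}

\subsection{Approximate Bayesian computation and its samplers}

ABC fits a model by simulating datasets and favoring the parameters whose simulations resemble the observations \citep{Tavare1997,Pritchard1999}. Write $\Pi$ for the prior, $\Q_\theta$ for the law of a synthetic dataset, and $k(z)\ge0$ for the weight given to a dataset $z$ after comparison with the observed data. The target of the computation is
\begin{equation}
 \pi_k(\mathrm d\theta,\mathrm dz)\propto k(z)\,\Pi(\mathrm d\theta)\,\Q_\theta(\mathrm dz),
 \label{eq:target}
\end{equation}
and its $\theta$-marginal is the ABC posterior. The summaries, the discrepancy and the tolerance all enter through $k$.

Rejection sampling from the prior spends most of its simulations on implausible parameters. MCMC-ABC \citep{Marjoram2003} and SMC-ABC \citep{Beaumont2009,DelMoral2012} keep the target \eqref{eq:target} and learn where to simulate. In fixed dimension this works very well. \citet{LiFearnhead2018} show that a well-placed proposal keeps the acceptance probability bounded away from zero at a tolerance of order $n^{-1/2}$. We ask what learning where to simulate can achieve when the parameter is a function.

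\subsection{Nonparametric problems and simulation budgets}

\citet{Nguyen2026} proves that ABC posteriors contract at the minimax rate $n^{-\alpha/(2\alpha+d)}$ in two problems: orthogonal-series regression with $g$-and-$k$ errors, where $d=1$, and recovery of a jump density on $[0,1]^d$ from compound Poisson totals. The Monte Carlo guarantees there use $\exp(CK_n)$ prior draws, where $K_n\asymp n^{d/(2\alpha+d)}$ is the effective dimension. That paper leaves open whether such a budget is necessary and whether Markov chain or sequential samplers can reduce it. Its decompounding analysis also uses synthetic samples of size $m\asymp nK_n$, and it raises the reduction of $m$ as a separate question.

These questions turn out to be linked. Up to an additive term of order $\log n$, the logarithm of the number of simulations needed for a minimax-rate ABC posterior is of exact order $nK_n/m$.

\subsection{Main contributions}

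First, we prove a lower bound that applies to all ABC samplers at once. Suppose an ABC posterior is concentrated in a ball of radius $\epsilon$, and the parameter class has effective dimension $K$ at that scale. Then the acceptance probability \emph{at a typical draw from the ABC posterior itself} is at most
\[
 \exp\bigl[-c\min\{K^2/(m\epsilon^2),\,K\}\bigr].
\]
Proposing from the right region therefore does not help. The reason is geometric. Enlarging a set of parameters by a distance $r$ multiplies its prior mass by $e^{cKr/\epsilon}$. Over the same distance, an acceptance probability $L$ cannot fall below $L^2e^{-Cmr^2}$. The gain is linear in $r$ and the loss is quadratic, so most posterior mass lies where acceptance is rare. The Brunn--Minkowski inequality supplies the required growth of mass for every log-concave prior.

Second, we give a sampler whose cost has the same exponent. It treats the simulator as a black box, needs no initial guess, and allows nonlinear summaries that outnumber the parameters. Its output approximates the usual indicator-kernel ABC posterior in total variation.

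Third, we combine the bounds in both models and obtain the rate displayed in the abstract, with no logarithmic gap. With $m=n$ and a polynomial budget, it equals $(n\log n)^{-\alpha/(2\alpha+2d)}$. With $m=nK_n$ and a polynomial budget, it equals the minimax rate. Our decompounding results hold on any compact interval of positive intensities, which removes the restriction to $(0,\pi/2)$ in \citet{Nguyen2026}.

\subsection{Relation to the ABC literature}

The effect of summary dimension on particular rejection and kernel estimators is quantified by \citet{Blum2010} and \citet{Barber2015}, and \citet{LuWong2025} give high-dimensional examples in which rejection from the prior has exponential cost. These results fix the form of the kernel and the proposal. \citet{Frazier2018} and \citet{LiFearnhead2018} study tolerances and acceptance rates in fixed dimension. Our obstruction comes from the dimension of the parameter, and no choice of summary or proposal avoids it.

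For MCMC-ABC, \citet{LeeLatuszynski2014} show that small acceptance probabilities in the tails can destroy geometric ergodicity, and \citet{Andrieu2022} obtain convergence rates by comparing a pseudo-marginal chain with its exact counterpart. Here the small acceptance probabilities occur in the bulk of the posterior. Our mixing proof uses a comparison of the same kind as theirs. \citet{Bornn2017} prove that averaging an indicator kernel over several synthetic datasets gains at most a factor of two. Averaging the summaries before applying the kernel changes the target, and we show that its gain can be exponential. Enlarged synthetic samples are familiar from indirect inference; see \citet{Drovandi2015}.

Several of our tools are established. Deriving isoperimetry from log-concavity follows \citet{Borell1974} and \citet{Bobkov1999}. Bounding a sampler by exhibiting a set that it never visits is standard for a fixed proposal \citep{ChatterjeeDiaconis2018,BlockPolyanskiy2023}. Our algorithm anneals the tolerance, as in \citet{Albert2015}. Its proposal is the proximal step of \citet{LeeShenTian2021}, applied to the prior, and its analysis uses the conductance theory of \citet{LovaszSimonovits1993}. That a stable smooth map gives a locally convex problem is the principle behind \citet{Polyak2001} and the likelihood-based results of \citet{NicklWang2024}.

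\subsection{Manuscript outline}

Section~\ref{sec:prelim} defines samplers and attainable rates. Section~\ref{sec:abstract} states the general bounds, which Sections~\ref{sec:reg} and~\ref{sec:dec} apply to the two models. Section~\ref{sec:disc} describes the scope of the results. Proofs are in Appendices~\ref{app:aux}--\ref{app:dec}, and Appendix~\ref{app:par} finds the sharp constant for Gaussian means.

\section{Technical preliminaries}
\label{sec:prelim}

The parameter space $\Theta$ is a closed convex subset of a separable Hilbert space. Write $B(\theta,r)$ for a closed ball in $\Theta$ and $\cA^r=\{\theta\in\Theta:\operatorname{dist}(\theta,\cA)\le r\}$. The model at sample size $n$ is $\Pp_\theta^{(n)}$. The observed data $X$ have size $n$, and the simulator is $\Q_\theta=\Pp^{(m)}_\theta$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n,m,N$ or $\epsilon$.

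A prior is \emph{log-concave} if
\[
 \Pi\{(1-h)\cA+h\cA'\}\ge\Pi(\cA)^{1-h}\,\Pi(\cA')^h
\]
for all nonempty compact $\cA,\cA'$ and $h\in(0,1)$. Examples are Gaussian measures, laws with a log-concave density, series priors with independent Laplace or uniform coefficients, and their restrictions to convex sets \citep{Borell1974}.

A \emph{kernel} is any measurable $k\ge0$ for which the normalizer $D$ in \eqref{eq:target} is positive and finite. It may depend on $X$ in any way. The $\theta$-marginal of $\pi_k$ is written $\post$. For an indicator kernel $k=\one_E$, the acceptance probability is $L(\theta)=\Q_\theta(E)$, and $\post(\mathrm d\theta)=L(\theta)\Pi(\mathrm d\theta)/D$.

An \emph{ABC sampler with budget $N$} generates pairs $(\theta_1,Z_1),(\theta_2,Z_2),\ldots$ as follows. It chooses $\theta_i$ by any randomized rule based on the past. Given the past and $\theta_i$, the dataset $Z_i$ has law $\Q_{\theta_i}$. The sampler halts at a stopping time of mean at most $N$, and then returns one of its pairs or reports failure. We write $\mu$ for the law of the output. The sampler may know the model and use unlimited computation.

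This definition includes rejection ABC, importance sampling, MCMC-ABC and SMC-ABC. For an algorithm that returns weighted particles, select one according to its weight. Then $\TV(\mu,\pi_k)$ is the largest bias of the weighted average over $[0,1]$-valued test functions. For an algorithm that keeps several datasets per parameter, select one with probability proportional to $k$.

A \emph{procedure} consists of a prior, a kernel and a sampler. All three may depend on $(n,m,N)$, and the last two may depend measurably on $X$. For a target class $\mathcal F$ and a loss semimetric $\varrho$, define
\begin{equation}
 \Err(\epsilon)=\sup_{\theta_0\in\mathcal F}\E_{\theta_0}^{(n)}
 \Bigl[\post\{\theta:\varrho(\theta,\theta_0)>\epsilon\}+\TV(\mu,\pi_k)\Bigr],
 \label{eq:err}
\end{equation}
where the bracket is set to one if the target is undefined. Thus $\Err(\epsilon)$ is small when the ABC posterior contracts at radius $\epsilon$ and the sampler reproduces it. The \emph{attainable rate} is
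\[
 \epsilon^*(n,m,N)=\inf\{\epsilon:\Err(\epsilon)\le1/4\text{ for some procedure with budget }N\}.
\]
The admissible priors are specified with each model.

\section{Abstract lower and upper bounds}
\label{sec:abstract}

\subsection{Lower bound for all samplers}

\begin{condition}[Chi-square regularity]
\label{cond:chi}
There is $\kappa>0$ such that, for all $\theta,\vartheta\in\Theta$, $\Q_\theta\ll\Q_\vartheta$ and
\[
 \int\Bigl(\frac{\mathrm d\Q_\theta}{\mathrm d\Q_\vartheta}\Bigr)^2\mathrm d\Q_\vartheta
 \le\exp\{\kappa m\norm{\theta-\vartheta}^2\}.
\]
\end{condition}

Call $\Pi$ \emph{$(H,r)$-expanding} on a Borel set $B$ if
\[
 \Pi(\cA^{hr})\ge e^{hH}\,\Pi(\cA)\qquad\text{for all compact }\cA\subset B\text{ and }h\in(0,1].
\]
This property is preserved under mixtures of priors.

\begin{theorem}[Acceptance inequality]
\label{thm:accept}
Assume Condition~\ref{cond:chi}, let $\Pi$ be $(H,r)$-expanding on $B$, and put
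\[
 G=\min\Bigl\{\frac{H^2}{4\kappa mr^2},\,\frac H2\Bigr\}.
\]
Then every measurable acceptance region $E$ satisfies, with $L(\theta)=\Q_\theta(E)$,
\begin{equation}
 \int_BL^2\,\mathrm d\Pi\le e^{-G}\int_\Theta L\,\mathrm d\Pi.
 \label{eq:accept}
\end{equation}
\end{theorem}
\seeproof{app:abstract}

Equivalently, $\int_BL\,\mathrm d\post\le e^{-G}$. The next result turns this into a statement about samplers and extends it to all kernels.

\begin{theorem}[Unreachable posterior mass]
\label{thm:lower}
Assume the conditions of Theorem~\ref{thm:accept}.
\begin{enumerate}[label=(\roman*)]
\item For every kernel $k$ there is a set $\mathcal U$ with $\pi_k(\mathcal U)\ge\post(B)-(Ne^{-G})^{1/2}$, such that any ABC sampler with budget $N$ generates a pair in $\mathcal U$ with probability at most $(Ne^{-G})^{1/2}$. Hence
\begin{equation}
 \post(B^c)+\TV(\mu,\pi_k)\ge1-2(Ne^{-G})^{1/2}.
 \label{eq:lower}
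\end{equation}
\item Let $k=\one_E$ and $b\ge0$. Suppose the sampler either fails or returns a point $\widehat\theta\in\Theta$ within distance $b$ of some $\theta_i$ with $Z_i\in E$. Then
\[
 \post(B^c)+\TV\{\operatorname{Law}(\widehat\theta),\post\}\ge1-2\bigl(N^2e^{\kappa mb^2-G}\bigr)^{1/3}.
\]
\end{enumerate}
\end{theorem}
\seeproof{app:abstract}

By part (ii), for indicator kernels the error appears in the parameter marginal and survives small perturbations of the accepted draws. It remains to show that priors expand.

\begin{proposition}[Expansion of log-concave priors]
\label{prop:expand}
Let $\vartheta_1,\ldots,\vartheta_M\in\Theta$, $M\ge2$, have pairwise distances in $(2\epsilon,12\epsilon]$. Suppose $\Pi$ is log-concave, or is a mixture of at most $\sqrt M$ log-concave laws. Then $\Pi$ is $(\tfrac12\log M,14\epsilon)$-expanding on $B(\vartheta_i,\epsilon)$ for some $i$.
\end{proposition}
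\seeproof{app:abstract}

Fano's inequality limits every statistical method through the relation $\log M\lesssim n\epsilon^2$. For $m\ge n$, ABC must also satisfy
\[
 \log M\lesssim\epsilon\sqrt{m\log N}.
\]

\subsection{A sampler with matching cost}

Let the prior be carried by a closed convex set $\Theta_K\subset\R^K$, identified isometrically with a subset of $\Theta$. Let $S$ be a summary with values in $\R^{K'}$, let $s(\theta)=\int S\,\mathrm d\Q_\theta$, and let $y$ be the observed summary. Fix $a>0$, $C_0\ge1$, and a function $\omega:(0,1]\to(0,1]$.

\begin{condition}[Stable summaries and local prior mass]
\label{cond:upper}
The dimensions satisfy $C_0^{-1}\le K\epsilon^{1/a}\le C_0$, $K'\le C_0K$ and $K\le m\epsilon^2$. In addition:
\begin{enumerate}[label=(S\arabic*)]
\item The map $s$ is twice continuously differentiable. For $\theta,\vartheta\in\Theta_K$ and unit vectors $v$,
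\[
 C_0^{-1}\norm{\theta-\vartheta}\le\norm{s(\theta)-s(\vartheta)}\le C_0\norm{\theta-\vartheta},
 \qquad\norm{\partial_v^2s(\theta)}\le C_0.
\]
\item For $\theta\in\Theta_K$, $Z\sim\Q_\theta$ and $\norm v\le m\epsilon$, we have $\E\exp\langle v,S(Z)-s(\theta)\rangle\le\exp(C_0\norm v^2/m)$.
\item The prior has a log-concave density. Some $\theta_*\in\Theta_K$ satisfies $\norm{s(\theta_*)-y}\le C_0\epsilon$,
\[
 \Pi\{B(\theta_*,\epsilon)\}\ge e^{-C_0K},\qquad\Pi\{B(\theta_*,r)\}\ge\omega(r)\quad(0<r\le1).
\]
\end{enumerate}
\end{condition}

We use the indicator kernel $k(z)=\one\{\norm{S(z)-y}\le\tau\}$ with $\tau=A\epsilon$. Put
\begin{gather*}
 r_0=\frac1{12C_0^5},\qquad\lambda_*=\frac{8C_0K}\tau,\qquad\psi(x)=x+C_0^3x^2,\qquad\ell=\lceil\lambda_*\psi(1)\rceil,\\
 \rho(u)=\psi\bigl(\min\{\max(\norm{u-y},\tau),1\}\bigr)-\psi(\tau).
\end{gather*}
The sampler has a step size $\sigma$ and two run lengths $T,T'$.
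\begin{enumerate}[label=\emph{Step \arabic*.},leftmargin=*]
\item Draw $K$ pairs from $\Pi(\mathrm d\theta)\Q_\theta(\mathrm dz)$. Let $\widetilde\theta$ be the first parameter with $\norm{S(Z)-y}\le r_0$, and fail if there is none. Put $\cC=\Theta_K\cap B(\widetilde\theta,3C_0r_0)$ and $\Pi_\cC=\Pi(\cdot\mid\cC)$.
\item Draw $\theta\sim\Pi_\cC$ and $Z\sim\Q_\theta$. For $\lambda=\lambda_*/\ell,2\lambda_*/\ell,\ldots,\lambda_*$ in turn, repeat the following move $T$ times. With probability $1/2$, stay put. Otherwise draw $w\sim\mathrm N(\theta,\sigma^2I)$, then $\theta'$ from the law proportional to $e^{-\norm{\theta'-w}^2/(2\sigma^2)}\Pi_\cC(\mathrm d\theta')$, then $Z'\sim\Q_{\theta'}$. Move to $(\theta',Z')$ with probability
\[
 \min\bigl[1,\exp\{\lambda\rho(S(Z))-\lambda\rho(S(Z'))\}\bigr].
\]
\item Return the final pair if $\norm{S(Z)-y}\le\tau$. Otherwise repeat Step 2, and fail after $T'$ attempts.
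\end{enumerate}
The algorithm uses neither $s$ nor $\theta_*$. Its parameter proposals come from explicit log-concave densities and require no simulator calls.

\begin{theorem}[Cost of annealed MCMC-ABC]
\label{thm:upper}
There is $A_0=A_0(C_0)$ such that, for each $A\ge A_0$, there are $C,\epsilon_0>0$ depending only on $(a,C_0,\omega,A)$ with the following property. Under Condition~\ref{cond:upper} with $\epsilon\le\epsilon_0$,
\begin{equation}
 \post\{\norm{\theta-\theta_*}>3C_0A\epsilon\}\le2e^{-K}.
 \label{eq:contract}
\end{equation}
Moreover, $\sigma,T,T'$ can be chosen from these constants and $(\epsilon,K,m)$ so that $\TV(\mu,\pi_k)\le\epsilon$ and the number of simulator calls never exceeds
\[
 \epsilon^{-C}\exp\Bigl(\frac{CK^2}{m\epsilon^2}\Bigr).
\]
\end{theorem}
\seeproof{app:abstract}

\section{Orthogonal-series regression with \texorpdfstring{$g$-and-$k$}{g-and-k} errors}
\label{sec:reg}

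\subsection{Model and attainable rate}

We use the model of \citet[Section~4]{Nguyen2026}. Under $\Pp_\theta^{(n)}$,
\[
 X_i=\sum_{j=1}^n\theta_j\phi_{j,n}(i)+\zeta_i,\qquad i=1,\ldots,n,
\]
where the discrete-cosine vectors satisfy $n^{-1}\sum_i\phi_{j,n}(i)\phi_{l,n}(i)=\one\{j=l\}$. The errors are independent copies of $T_g(\xi)-\E T_g(\xi)$, where $\xi\sim\mathrm N(0,1)$ and
\[
 T_g(z)=z\{1+c_g\tanh(gz/2)\},\qquad g>0,\quad0<c_g<1/2.
\]
Take $\Theta=\ell^2$, with its norm as the loss. For $\alpha,R>0$, the target class is
\[
 \Theta_\alpha(R)=\Bigl\{\theta:\sum_{j\ge1}j^{2\alpha}\theta_j^2\le R^2\Bigr\}.
\]
Every log-concave prior on $\ell^2$ is admissible.

\begin{theorem}[Attainable rate in regression]
\label{thm:reg}
There is $C<\infty$ such that, uniformly over large $n$, $m\ge n$ and $N\ge n^C$,
\[
 \epsilon^*(n,m,N)\asymp n^{-\alpha/(2\alpha+1)}+(m\log N)^{-\alpha/(2\alpha+2)}.
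\]
The lower bound holds for every $N\ge3$. The upper bound is attained, with $\Err$ tending to zero, by a truncated Gaussian series prior, the empirical coefficient summaries, and the sampler of Theorem~\ref{thm:upper}.
\end{theorem}
\seeproof{app:reg}

\begin{corollary}[Cost of the minimax rate in regression]
\label{cor:reg}
Put $K_n=n^{1/(2\alpha+1)}$ and fix a sufficiently large $M_0$. Let $N^*(n,m)$ be the infimum of the budgets at which some procedure has $\Err(M_0n^{-\alpha/(2\alpha+1)})\le1/4$. For large $n$ and all $m\ge n$,
\begin{equation}
 c\,\frac{nK_n}m-2\le\log N^*(n,m)\le C\Bigl(\frac{nK_n}m+\log n\Bigr).
 \label{eq:cost}
\end{equation}
\end{corollary}
\seeproof{app:reg}

In particular, $\log N^*(n,n)\asymp K_n$, and $N^*(n,m)$ is polynomially bounded if and only if $m\gtrsim nK_n/\log n$. The proofs also apply when a synthetic dataset consists of $m/n$ independent copies of the observed experiment and their summaries are averaged.

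\subsection{The hierarchical Gaussian series prior}

The prior in \citet{Nguyen2026} is $\theta_j=\Lambda j^{-\alpha-1/2}\xi_j$, with independent standard Gaussian $\xi_j$ and an independent scale $\Lambda$ in a compact subset of $(0,\infty)$. It need not be log-concave. The lower bound nevertheless holds for it, and does so at every point of the class.

\begin{theorem}[Pointwise lower bound]
\label{thm:pointwise}
For this prior there are $c,\epsilon_0>0$ such that, for every $\theta_0\in\Theta_\alpha(R)$, $\epsilon\le\epsilon_0$, kernel $k$, and ABC sampler with budget $N$,
\[
 \post\{\norm{\theta-\theta_0}>\epsilon\}+\TV(\mu,\pi_k)
 \ge1-2\sqrt N\exp\Bigl[-c\min\Bigl\{\frac{\epsilon^{-2-2/\alpha}}m,\,\epsilon^{-1/\alpha}\Bigr\}\Bigr].
\]
\end{theorem}
\seeproof{app:reg}

At $m=n$ and the minimax radius, the exponent is of order $K_n$. Thus no ABC sampler can reproduce the posterior in Theorem~4.2 of \citet{Nguyen2026} with $\exp\{o(K_n)\}$ simulations. Rejection from the prior already has the optimal order of log-cost.

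\section{Nonparametric decompounding at arbitrary intensity}
\label{sec:dec}

\subsection{Model and summaries}

Under $\Pp^{(n)}_{\beta,p}$ we observe $n$ independent totals. Each is the sum of a $\operatorname{Poisson}(\beta)$ number of independent jumps with density $p$ on $[0,1]^d$. The intensity lies in $\mathcal I=[\beta_-,\beta_+]$, where $0<\beta_-<\beta_+<\infty$ are arbitrary.

Let $\varphi_1=1,\varphi_2,\ldots$ be the orthonormal product trigonometric basis, ordered by the largest coordinate frequency $q_j$. Then $1+q_j\asymp j^{1/d}$ and $\norm{\varphi_j}_\infty\le2^{d/2}$. Fix $\alpha>d/2$, $R>0$ and $0<p_-<1<p_+$. The target class is $\mathcal I\times\mathcal P_\alpha$, where $\mathcal P_\alpha$ consists of the densities with
\[
 p_-\le p\le p_+,\qquad\sum_{j\ge2}(1+q_j)^{2\alpha}\langle p,\varphi_j\rangle^2\le R^2.
\]
The loss is $\norm{p-p_0}_2$. Let $\mathcal D_*$ be the set of densities with $p_-/2\le p\le2p_+$, and take $\Theta=\mathcal I\times\mathcal D_*\subset\R\times\mathcal L^2$. A prior is admissible if it is the product of an arbitrary law on $\mathcal I$ and a log-concave law on $\mathcal D_*$.

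For the upper bound at radius $\epsilon$, put $J=\lceil\epsilon^{-1/\alpha}\rceil$ and $K=(2J+1)^d$. Let $\Theta_K$ be the subset of $\Theta$ on which $p=1+\sum_{j=2}^Kv_j\varphi_j$. Give $\beta$ the uniform prior. Give the $v_j$ independent $\mathrm N(0,j^{-2\alpha/d-1})$ priors, conditioned on $p\in\mathcal D_*$.

Integer frequencies lead to a phase ambiguity at large intensity, so we use a finer lattice. Put
\[
 L_0=\lceil8\pi\beta_+\rceil,\qquad\mathcal T=\{\bm t\in L_0^{-1}\mathbb Z^d:\norm{\bm t}_\infty\le J\}.
\]
The summary $S$ is the sample average of
\[
 x\mapsto\Bigl(\one\{x=0\},\ \bigl(\one\{x\ne0\}e^{2\pi\mathbf i\bm t^\top x}\bigr)_{\bm t\in\mathcal T}\Bigr),
\]
viewed as a real vector. The separate treatment of the zero totals follows \citet{Nguyen2026}.

\begin{proposition}[Stability of the refined summaries]
\label{prop:stable}
The summary center $s$ is Lipschitz on $\Theta$ and satisfies (S1) on $\Theta_K$, with constants independent of $J$.
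\end{proposition}
\seeproof{app:dec}

The proof is a lattice version of the distinguished logarithm used by \citet{VanEs2007}.

\subsection{Attainable rate}

\begin{theorem}[Attainable rate in decompounding]
\label{thm:dec}
There is $C<\infty$ such that, uniformly over large $n$, $m\ge n$ and $N\ge n^C$,
\[
 \epsilon^*(n,m,N)\asymp n^{-\alpha/(2\alpha+d)}+(m\log N)^{-\alpha/(2\alpha+2d)}.
\]
The lower bound holds for every $N\ge3$. The upper bound is attained, with $\Err$ tending to zero, by the prior and summaries above and the sampler of Theorem~\ref{thm:upper}. For large fixed $M_0$, the budget needed at radius $M_0n^{-\alpha/(2\alpha+d)}$ satisfies \eqref{eq:cost} with $K_n=n^{d/(2\alpha+d)}$.
\end{theorem}
\seeproof{app:dec}

The size $m\asymp nK_n$ was introduced by \citet{Nguyen2026} to control the variance of the summaries. Up to the factor $\log n$, it is also the threshold for polynomial cost.

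\section{Discussion}
\label{sec:disc}

The lower bounds concern the computation of an ABC posterior. They do not restrict simulation-based point estimation, and a chain that is far from its target may still return points near the truth. They also do not cover methods that leave the framework of Section~\ref{sec:prelim}. Synthetic likelihood \citep{Wood2010} and componentwise ABC \citep{Clarte2021} change the form of the target. Regression adjustment \citep{Beaumont2002} can move draws by more than Theorem~\ref{thm:lower}(ii) permits. Rare-event ABC \citep{Prangle2018} controls the random numbers inside the simulator. For the priors considered here, either a departure of this kind or a larger synthetic sample is necessary.

Some assumption on the prior is needed. In the regression model with $m=n$, take a uniform prior on a bounded grid of mesh $C(\log n/n)^{1/2}$ in the first $K$ coordinates. Accept when the synthetic and observed coefficient summaries round to the same grid point. At that point the acceptance probability tends to one, while the acceptance probabilities over the whole grid sum to at most one. A single simulation at that point then reproduces the posterior, and optimizing $K$ gives the rate $(\log n/n)^{\alpha/(2\alpha+1)}$. This posterior is essentially a point mass at a precomputed estimate. Other priors, such as the square-root prior of \citet{Nguyen2026}, would need their own verification of expansion and chi-square regularity.

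Our upper bound counts simulator calls, and we have not optimized the degree of its polynomial factor. The smoothness is assumed known. Finally, contraction does not imply calibration. With $m>n$, a tolerance below the noise level of the observed summary makes ABC overconfident \citep{Drovandi2015}. Our tolerance stays above that level, but we make no claim about the coverage of credible sets.

\appendix

\section{Auxiliary results}
\label{app:aux}

We use the following known results.

\begin{theorem}[Isoperimetry and mixing; {\citealp[Theorem~2.6 and Corollary~1.5]{LovaszSimonovits1993}}]
\label{thm:LS}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $\nu$ have a log-concave density on a convex body of diameter at most one. Every measurable partition $S_1,S_2,S_3$ of the body satisfies
\[
 \nu(S_3)\ge2\operatorname{dist}(S_1,S_2)\min\{\nu(S_1),\nu(S_2)\}.
\]
\item Let $P$ be a lazy Markov kernel, reversible for an atomless law $\pi$, and let $0<\delta<1/2$. Suppose $\int_\cA P(x,\cA^c)\pi(\mathrm dx)\ge\Phi$ whenever $\delta<\pi(\cA)\le1/2$. If $\mu_0\le M\pi$, then
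\[
 \TV(\mu_0P^T,\pi)\le M\delta+Me^{-T\Phi^2/2}.
\]
\end{enumerate}
\end{theorem}

\begin{lemma}[Gaussian small balls; see {\citealp[Lemmas~C.1 and~C.2]{Nguyen2026}}]
\label{lem:smallball}
Let $\theta_j\sim\mathrm N(0,j^{-2a-1})$ independently. Then $\Pp(\norm{\theta-\theta_0}\le r)\ge\exp(-Cr^{-1/a})$ uniformly over $\theta_0\in\Theta_a(R)$ and $r\in(0,1]$.
\end{lemma}

The same bound holds after projecting $\theta$ and $\theta_0$ onto any set of coordinates.

\begin{theorem}[Sharp Young inequality; {\citealp{Beckner1975,BrascampLieb1976}}]
\label{thm:young}
For $1<p<r<\infty$, the norm of convolution with the standard Gaussian density, from $\mathcal L^p(\R^K)$ to $\mathcal L^r(\R^K)$, is attained at a centered isotropic Gaussian density.
\end{theorem}

\section{Proofs for the abstract results}
\label{app:abstract}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:accept}]
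Condition~\ref{cond:chi} and the Cauchy--Schwarz inequality give
\begin{equation}
 L(\theta)^2\le L(\vartheta)\exp\{\kappa m\norm{\theta-\vartheta}^2\}.
 \label{eq:harnack}
\end{equation}
Fix $h\in(0,1]$ and $u>0$, and let $\cA$ be a compact subset of $B\cap\{L^2>u\}$. By \eqref{eq:harnack}, $Le^{\kappa mh^2r^2}>u$ on $\cA^{hr}$. Expansion and inner regularity therefore give
\[
 e^{hH}\,\Pi(B\cap\{L^2>u\})\le\Pi\{Le^{\kappa mh^2r^2}>u\}.
\]
Integrating over $u$ yields
\[
 \int_BL^2\,\mathrm d\Pi\le e^{\kappa mh^2r^2-hH}\int L\,\mathrm d\Pi.
\]
Take $h=\min\{1,H/(2\kappa mr^2)\}$. Then $\kappa mh^2r^2-hH\le-hH/2=-G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Define $\mathsf p(\theta,z)=\Q_\theta\{z':k(z')\ge k(z)\}$ and $\mathcal U=\{\mathsf p\le\eta\}$. Since $\mathsf p$ is a $p$-value, $\Q_\theta\{z:\mathsf p(\theta,z)\le\eta\}\le\eta$ for each $\theta$. Both $\theta_i$ and the decision to make the $i$th call precede the draw of $Z_i$. The expected number of generated pairs in $\mathcal U$ is therefore at most $N\eta$.

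Put $L_u(\theta)=\Q_\theta(k>u)$. If $k(z)>u$, then $\mathsf p(\theta,z)\le L_u(\theta)$. Hence
\begin{equation}
 \Q_\theta\{k>u,\ \mathsf p(\theta,\cdot)>\eta\}\le L_u(\theta)\one\{L_u(\theta)>\eta\}\le L_u(\theta)^2/\eta.
 \label{eq:slice}
\end{equation}
Write $k=\int_0^\infty\one\{k>u\}\,\mathrm du$ and apply \eqref{eq:accept} to each $L_u$:
\[
 \pi_k\{\theta\in B,\ \mathsf p>\eta\}
 \le\frac1{\eta D}\int_0^\infty\!\!\int_BL_u^2\,\mathrm d\Pi\,\mathrm du
 \le\frac{e^{-G}}{\eta D}\int_0^\infty\!\!\int L_u\,\mathrm d\Pi\,\mathrm du=\frac{e^{-G}}\eta.
\]
Choose $\eta=(e^{-G}/N)^{1/2}$. Inequality \eqref{eq:lower} follows from $\TV(\mu,\pi_k)\ge\pi_k(\mathcal U)-\mu(\mathcal U)$.

(ii) With probability at least $1-N\eta$, every $\theta_i$ with $Z_i\in E$ has $L(\theta_i)>\eta$. Put $\eta'=\eta^2e^{-\kappa mb^2}$. By \eqref{eq:harnack}, $\Pp\{L(\widehat\theta)\le\eta'\}\le N\eta$. By \eqref{eq:accept}, $\post\{L\le\eta'\}\ge\post(B)-e^{-G}/\eta'$. Subtract, and take $\eta^3=e^{\kappa mb^2-G}/N$.
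\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:expand}]
The balls $B_i=B(\vartheta_i,\epsilon)$ are disjoint, and their union $U$ has diameter at most $14\epsilon$. For each mixture component $\Pi_j$, fewer than $\sqrt M$ indices $i$ have $\Pi_j(B_i)>\Pi_j(U)/\sqrt M$. Thus some $i$ satisfies $\Pi_j(U)\ge\sqrt M\,\Pi_j(B_i)$ for all $j$.

For nonempty compact $\cA\subset B_i$, convexity of $\Theta$ gives $(1-h)\cA+hU\subset\cA^{14h\epsilon}$. Log-concavity and inner regularity imply
\[
 \Pi_j(\cA^{14h\epsilon})\ge\Pi_j(\cA)^{1-h}\,\Pi_j(U)^h\ge M^{h/2}\,\Pi_j(\cA).
\]
For $h=1$ the inclusion gives this directly. Average over $j$.
\end{proof}

\subsection{Upper bound}

Assume Condition~\ref{cond:upper}. Throughout, $A$ is large in terms of $C_0$, and $\epsilon$ is small in terms of $(a,C_0,\omega,A)$. Balls are taken in $\Theta_K$. Put
\[
 F(\theta)=\norm{s(\theta)-y},\qquad\xi=S(Z)-s(\theta),\qquad t=\frac{K^2}{m\epsilon^2},\qquad\Gamma=t+\log(1/\epsilon).
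\]
Then $1+t\le\Gamma\le2K$. The quantities $K$, $\lambda_*$ and $\ell$ are bounded by powers of $1/\epsilon$.

\begin{lemma}[Summary noise]
\label{lem:noise}
Let $Y=m\norm\xi\min(\norm\xi,\epsilon)$. Under (S2), for unit vectors $u$ and $x>0$,
\[
 \E\langle u,\xi\rangle^2\le2C_0/m,\qquad\Pp(Y>x)\le5^{K'}e^{-x/(16C_0)}.
\]
Moreover, $\E e^{xY}\le e^{CKx}$ for $0\le x\le1/(32C_0)$.
\end{lemma}

\begin{proof}
Expanding (S2) at zero gives the first claim. Chernoff's bound with $v=m\min(r,\epsilon)u/(2C_0)$ gives
\[
 \Pp(\langle u,\xi\rangle>r)\le\exp\{-mr\min(r,\epsilon)/(4C_0)\}.
\]
The unit sphere has a $1/2$-net of size at most $5^{K'}$, and $\norm\xi\le2\max\langle u,\xi\rangle$ over this net. A union bound gives the second claim. Integrating it yields $\E e^{Y/(32C_0)}\le1+5^{K'}\le e^{CK}$, and Jensen's inequality gives the third.
\end{proof}

\begin{lemma}[Effect of noise on the kernel]
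\label{lem:weights}
Put $\Delta=\rho(S(Z))-\rho(s(\theta))$. There is $V\le e^{C\Gamma}$ such that $\E e^{2\lambda_*|\Delta|}\le V$ for every $\theta\in\Theta_K$. There is also $\gamma\le\tau/2$ with $\lambda_*\gamma\le C\Gamma$ such that $L(\theta)\ge1/2$ whenever $F(\theta)\le\tau-\gamma$.
\end{lemma}

\begin{proof}
Write $s(\theta)-y=Fu$ with $u$ a unit vector. For $x>0$ and $x'=\max(F,x)$,
\[
 F-|\langle u,\xi\rangle|\le\norm{Fu+\xi}\le\bigl(x'^2+2x'|\langle u,\xi\rangle|+\norm\xi^2\bigr)^{1/2}
 \le x'+|\langle u,\xi\rangle|+\frac{\norm\xi^2}{2x}.
\]
Together with the triangle inequality, this gives
\begin{equation}
 \bigl|\max(\norm{Fu+\xi},x)-\max(F,x)\bigr|\le\min\Bigl\{\norm\xi,\ |\langle u,\xi\rangle|+\frac{\norm\xi^2}{2x}\Bigr\}.
 \label{eq:radial}
\end{equation}
Take $x=\tau$. Since $\psi$ is Lipschitz on $[0,1]$, we have $|\Delta|\le C'\{|\langle u,\xi\rangle|+Y/(m\epsilon)\}$ with $C'=C'(C_0)$. Also $\lambda_*\le8C_0m\epsilon/A$, so $4C'\lambda_*\le m\epsilon/(32C_0)$ for large $A$. The Cauchy--Schwarz inequality, (S2) and Lemma~\ref{lem:noise} give
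\[
 \E e^{2\lambda_*|\Delta|}\le2\exp\Bigl(\frac{C\lambda_*^2}m+\frac{CK\lambda_*}{m\epsilon}\Bigr)\le2e^{Ct}.
\]

Next put $\gamma=2\{(2C_0/m)^{1/2}+2C_0K'/(m\tau)\}$. Since $K\le m\epsilon^2$, we have $\gamma\le\tau/2$ for large $A$. Also $\lambda_*\gamma\le C(\sqrt t+t)\le C\Gamma$. If $F\le\tau-\gamma$, then \eqref{eq:radial} with $x=\tau-\gamma$ gives
\[
 \norm{S(Z)-y}\le\tau-\gamma+|\langle u,\xi\rangle|+\norm\xi^2/\tau.
\]
The sum of the last two terms has mean at most $\gamma/2$. Markov's inequality gives $L(\theta)\ge1/2$.
\end{proof}

\begin{lemma}[Localization and convexity]
\label{lem:pilot}
With probability at least $1-\epsilon/4$, Step 1 returns a set with
\begin{equation}
 B(\theta_*,C_0r_0)\subset\cC\subset B(\theta_*,5C_0r_0).
 \label{eq:pilot}
\end{equation}
Any such $\cC$ has diameter at most one. On it, $F\le1/(2C_0^3)$ and $\psi\circ F$ is convex.
\end{lemma}

\begin{proof}
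For small $\epsilon$ we have $C_0\epsilon\le r_0/3$. Since $m\epsilon\ge K/\epsilon$, Lemma~\ref{lem:noise} gives $\Pp(\norm\xi>r_0/3)\le e^{-K}$. Each pilot pair is therefore accepted with probability at least $\omega(r_0/(3C_0))/2$. Outside an event of probability $e^{-cK}+Ke^{-K}\le\epsilon/4$, some pair is accepted and every pilot pair has $\norm\xi\le r_0/3$. Then $\norm{s(\widetilde\theta)-s(\theta_*)}\le2r_0$, so $\norm{\widetilde\theta-\theta_*}\le2C_0r_0$. This proves \eqref{eq:pilot}. On $\cC$ we then have $F\le6C_0^2r_0=1/(2C_0^3)$.

Along a unit-speed segment in $\cC$, (S1) gives
\[
 (F^2)''\ge2C_0^{-2}-2C_0F\ge C_0^{-2},\qquad F''\ge-C_0\quad\text{where }F>0.
\]
Hence $(\psi\circ F)''\ge0$ where $F>0$. Since $s$ is injective, $F$ has at most one zero, which is a global minimum of $\psi\circ F$. Convexity therefore holds on the whole segment.
\end{proof}

Fix $\cC$ satisfying \eqref{eq:pilot}. On $\cC$, the function $U=\rho\circ s=(\psi\circ F-\psi(\tau))_+$ is convex and $C$-Lipschitz. Let $P_0(\mathrm d\theta,\mathrm dz)=\Pi_\cC(\mathrm d\theta)\Q_\theta(\mathrm dz)$. For $0\le\lambda\le\lambda_*$, define probability laws
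\[
 \pi^\lambda\propto e^{-\lambda\rho(S(z))}P_0,\qquad\nu^\lambda\propto e^{-\lambda U(\theta)}P_0.
\]
The $\theta$-marginal of $\nu^\lambda$ is log-concave. Lemma~\ref{lem:weights} and Jensen's inequality give $\E_{\nu^\lambda}e^{-\lambda\Delta}\in[V^{-1},V]$. Thus $W=\mathrm d\pi^\lambda/\mathrm d\nu^\lambda$ satisfies
\begin{equation}
 \E_{\nu^\lambda}W^2\le V^3,\qquad\E_{\nu^\lambda}W^{-1}\le V^2.
 \label{eq:W}
\end{equation}

\begin{lemma}[Mass of the acceptance region]
\label{lem:hit}
There is a constant $C_1$ such that $\pi^{\lambda_*}\{\norm{S(z)-y}\le\tau\}\ge e^{-C_1\Gamma}$.
\end{lemma}

\begin{proof}
The function $\Psi(u)=\Pi_\cC\{\psi\circ F\le u\}$ is log-concave, because $\Pi_\cC$ is log-concave and $\psi\circ F$ is convex. On $B(\theta_*,\epsilon)$ we have $\psi\circ F\le3C_0\epsilon\le\tau/4$, so $\Psi(\tau/4)\ge e^{-C_0K}$. Put $u_1=\psi(\tau-\gamma)\ge\tau/2$. By concavity, the slope of $\log\Psi$ beyond $u_1$ is at most $4C_0K/\tau=\lambda_*/2$. Therefore
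\[
 \int e^{-\lambda_*U}\mathrm d\Pi_\cC
 =\int_0^\infty\lambda_*e^{-\lambda_*x}\,\Psi\{\psi(\tau)+x\}\,\mathrm dx
 \le2\Psi(u_1)e^{\lambda_*\{\psi(\tau)-u_1\}/2}\le e^{C\Gamma}\Psi(u_1).
\]
The normalizer of $\pi^{\lambda_*}$ is at most $V$ times this quantity. On the acceptance region $\rho=0$, and by Lemma~\ref{lem:weights} this region has $P_0$-mass at least $\Psi(u_1)/2$. Divide the two bounds.
\end{proof}

\begin{lemma}[Mixing of the annealed chain]
\label{lem:mix}
For each fixed $b\ge1$ there are $C_2,C_3$ such that, for small $\epsilon$, Step 2 with $\sigma=\epsilon^{C_2}$ and $T=\lceil e^{C_3\Gamma}\rceil$ ends within total variation distance $e^{-b\Gamma}$ of $\pi^{\lambda_*}$.
\end{lemma}

\begin{proof}
Fix $\lambda$ and write $\pi=\pi^\lambda$, $\nu=\nu^\lambda$ and $x=(\theta,z)$. Let $q(\theta,\mathrm d\theta')$ be the parameter proposal. If $\theta\sim\Pi_\cC$, then $\theta$ and $\theta'$ are independent and identically distributed given $w$. Hence $q$ is reversible for $\Pi_\cC$, and both $\theta-w$ and $\theta'-w$ have law $\mathrm N(0,\sigma^2I)$. Define the symmetric measure
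\[
 \mathcal J_\pi(\mathrm dx,\mathrm dx')=\min\Bigl\{\frac{\mathrm d\pi}{\mathrm dP_0}(x),\frac{\mathrm d\pi}{\mathrm dP_0}(x')\Bigr\}
 P_0(\mathrm dx)\,q(\theta,\mathrm d\theta')\,\Q_{\theta'}(\mathrm dz').
\]
The chain in Step 2 is reversible for $\pi$, and its flow out of a set $\cA$ is $\mathcal J_\pi(\cA\times\cA^c)/2$. Define $\mathcal J_\nu$ in the same way. It is the flow of an ideal Metropolis chain that uses $U(\theta)$ in place of $\rho(S(z))$.

\emph{Rejections of the ideal chain.} Call $\theta$ bad if the ideal chain rejects from $\theta$ with probability greater than $1/8$. A proposal with $\norm{\theta'-\theta}\le c/\lambda_*$ is rejected with probability at most $1/16$. From a bad point, longer proposals therefore have probability at least $1/16$. A standard Gaussian vector in $\R^K$ has norm exceeding $r$ with probability at most $2^{K/2}e^{-r^2/4}$. Markov's inequality and $\mathrm d\nu/\mathrm dP_0\le e^{\lambda_*\psi(1)}$ then give
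\[
 \nu(\mathrm{bad})\le32\exp\{\lambda_*\psi(1)+K-c(\sigma\lambda_*)^{-2}\}\le e^{-K^2},
\]
provided $C_2$ is large.

\emph{Flow of the ideal chain.} Given a measurable set $\cA$ of pairs, let $f(\theta)$ be the probability that the pair proposed from $\theta$ lies in $\cA$. The proposal depends on $\theta$ only through $w$, so Pinsker's inequality gives $|f(\theta)-f(\vartheta)|\le\norm{\theta-\vartheta}/(2\sigma)$. The sets $S_1=\{f\le1/4\}$ and $S_2=\{f\ge3/4\}$ are thus at distance at least $\sigma$. Let $S_3$ be the rest of $\cC$, and regard all three also as sets of pairs.

From a point outside $S_2$ that is not bad, the ideal chain accepts a move into $\cA^c$ with probability at least $1/8$. The same holds with $S_1$ and $\cA$. By symmetry of $\mathcal J_\nu$, both $\nu(\cA\setminus S_2)$ and $\nu(\cA^c\setminus S_1)$ are at most
\[
 j=8\mathcal J_\nu(\cA\times\cA^c)+e^{-K^2}.
\]
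Consequently $\nu(S_3)\le2j$, $\nu(S_2)\ge\nu(\cA)-j$ and $\nu(S_1)\ge\nu(\cA^c)-j$. Theorem~\ref{thm:LS}(i) and $\sigma\le1$ yield
\begin{equation}
 j\ge\frac\sigma2\min\{\nu(\cA),\nu(\cA^c)\}.
 \label{eq:flow}
\end{equation}

\emph{Comparison.} Put $\delta=e^{-b\Gamma}/(6\ell)$ and suppose $\delta<\pi(\cA)\le1/2$. By \eqref{eq:W} and the Cauchy--Schwarz inequality, $\min\{\nu(\cA),\nu(\cA^c)\}\ge\delta^2/V^3$. Since $\sigma\delta^2/V^3\ge e^{-C\Gamma}$ and $\Gamma\le2K$, the term $e^{-K^2}$ in \eqref{eq:flow} is negligible for small $\epsilon$. Thus
\[
 \mathcal J_\nu(\cA\times\cA^c)\ge\frac{\sigma\delta^2}{32V^3}.
\]
Now $\mathrm d\mathcal J_\pi\ge\min\{W(x),W(x')\}\,\mathrm d\mathcal J_\nu$, and both marginals of $\mathcal J_\nu$ are bounded by $\nu$. A second use of the Cauchy--Schwarz inequality gives
\[
 \mathcal J_\nu(\cA\times\cA^c)^2
 \le\mathcal J_\pi(\cA\times\cA^c)\int\Bigl\{\frac1{W(x)}+\frac1{W(x')}\Bigr\}\mathrm d\mathcal J_\nu
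 \le2V^2\mathcal J_\pi(\cA\times\cA^c).
\]
Hence Theorem~\ref{thm:LS}(ii) applies with $\Phi=e^{-C\Gamma}$, uniformly in $\lambda$.

\emph{Annealing.} Step 2 starts from $\pi^0=P_0$. Since $0\le\rho\le\psi(1)$, consecutive levels $\lambda<\lambda'$ satisfy $\pi^\lambda\le3\pi^{\lambda'}$. For large $C_3$, the $T$ moves at level $\lambda'$ take $\pi^\lambda$ to within $6\delta$ of $\pi^{\lambda'}$. Markov kernels contract total variation, so the final error is at most $6\ell\delta=e^{-b\Gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
On $B(\theta_*,\epsilon)$ we have $F\le2C_0\epsilon\le\tau-\gamma$. Lemma~\ref{lem:weights} and (S3) give $D\ge e^{-C_0K}/2$. If $\norm{\theta-\theta_*}>3C_0\tau$, then $F(\theta)>2\tau$. Acceptance then requires $\norm\xi>\tau$, and hence $Y>AK$. By Lemma~\ref{lem:noise}, $L(\theta)\le e^{-(C_0+1)K}$ for large $A$. This proves \eqref{eq:contract}, by the prior-mass argument of \citet[Theorem~3.2]{Nguyen2026}.

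Condition on a set $\cC$ satisfying \eqref{eq:pilot}. The law $\pi^{\lambda_*}$ conditioned on acceptance is $\pi_k(\cdot\mid\theta\in\cC)$. By \eqref{eq:contract}, it lies within $2e^{-K}\le\epsilon/4$ of $\pi_k$.

Let $p_1=e^{-C_1\Gamma}$ be the bound in Lemma~\ref{lem:hit}. Apply Lemma~\ref{lem:mix} with $b=C_1+2$, so that each attempt has error at most $\epsilon p_1/8$. Conditioning on acceptance multiplies this error by at most $2/p_1$, which gives $\epsilon/4$. The attempts are independent, and each succeeds with probability at least $p_1/2$. With $T'=\lceil2p_1^{-1}\log(4/\epsilon)\rceil$, they all fail with probability at most $\epsilon/4$.

Adding the failure probability in Lemma~\ref{lem:pilot} gives $\TV(\mu,\pi_k)\le\epsilon$. The number of calls is at most $K+T'(1+\ell T)\le e^{C\Gamma}$.
\end{proof}

\section{Proofs for orthogonal-series regression}
\label{app:reg}

\begin{lemma}[Chi-square regularity in regression]
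\label{lem:regchi}
Condition~\ref{cond:chi} holds with one constant $\kappa$ for all sample sizes.
\end{lemma}

\begin{proof}
Let $e^f$ be the error density, and let $a_1,a_2,a_3$ be the first three derivatives of $T_g$. The proof of Proposition~4.1 in \citet{Nguyen2026} shows that $1/4\le a_1\le7/4$ and that, at the error value corresponding to $z$,
\[
 f''=-a_1^{-2}+za_2a_1^{-3}-a_3a_1^{-3}+2a_2^2a_1^{-4}.
\]
Both $a_2$ and $a_3$ decay exponentially in $|z|$, so $|f''|\le\kappa$ for some $\kappa$. It follows that $2f(x-u)-f(x)\le f(x-2u)+\kappa u^2$, and hence
\[
 \int e^{2f(x-u)-f(x)}\,\mathrm dx\le e^{\kappa u^2}.
\]
Multiply over the $m$ observations. By orthogonality, their shifts satisfy $\sum_iu_i^2\le m\norm{\theta-\vartheta}^2$.
\end{proof}

\begin{proof}[Proofs of Theorem~\ref{thm:reg} and Corollary~\ref{cor:reg}]
Write $a=\alpha$, so that the calculations can be reused in Appendix~\ref{app:dec}.

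\emph{Lower bound.} Suppose $\Err(\epsilon)\le1/4$. We may assume that $\epsilon$ is below a small constant, since the claimed rate is bounded. For $K=\lfloor c\epsilon^{-1/a}\rfloor$, the target class contains a $K$-dimensional Euclidean ball of radius $6\epsilon$. By a volume comparison, a maximal subset of this ball with pairwise distances greater than $2\epsilon$ has $M\ge3^K$ points.

A draw from $\post$ identifies each of these points with error probability at most $1/4$. Since $\mathrm{KL}\le\log(1+\chi^2)$, their pairwise Kullback--Leibler divergences are at most $144\kappa n\epsilon^2$. Fano's inequality gives $\frac34\log M\le144\kappa n\epsilon^2+\log2$. Therefore
\begin{equation}
 K\le Cn\epsilon^2,\qquad\epsilon\ge cn^{-a/(2a+1)}.
 \label{eq:fano}
\end{equation}

By Proposition~\ref{prop:expand}, the prior is $(K/2,14\epsilon)$-expanding on the ball of radius $\epsilon$ about one packing point $\theta_0$. This point does not depend on the data. Using \eqref{eq:fano} and $m\ge n$,
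\[
 G\ge c\min\Bigl\{\frac{K^2}{m\epsilon^2},K\Bigr\}\ge\frac{c\,\epsilon^{-2-2/a}}m.
\]
Inequality \eqref{eq:lower} holds for every dataset. Taking expectations under $\theta_0$ gives $1/4\ge1-2(Ne^{-G})^{1/2}$, so
\begin{equation}
 \log N\ge c\,\epsilon^{-2-2/a}/m-2.
 \label{eq:logN}
\end{equation}
For $N\ge3$, this implies $\epsilon\ge c(m\log N)^{-a/(2a+2)}$. Combine it with \eqref{eq:fano}.

\emph{Upper bound.} Let $\epsilon$ be small, with $\epsilon\ge M_1n^{-a/(2a+1)}$ for a large constant $M_1$. Put $K=\lceil\epsilon^{-1/a}\rceil$, so that $K\le n\epsilon^2\le m\epsilon^2$. Take $\Theta_K=\R^K$, independent priors $\theta_j\sim\mathrm N(0,j^{-2a-1})$, and
\[
 S(Z)_j=\frac1m\sum_{i=1}^m\phi_{j,m}(i)Z_i,\qquad j\le K.
\]
Define $y$ from $X$ in the same way. Then $s(\theta)=\theta$, which gives (S1). The errors are centered Lipschitz functions of Gaussian variables and so are sub-Gaussian. Orthogonality then gives (S2).

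Let $\theta_*$ consist of the first $K$ coordinates of $\theta_0$, so that $\norm{\theta_*-\theta_0}\le R\epsilon$. Lemma~\ref{lem:noise} at sample size $n$ gives $\norm{y-\theta_*}\le C\epsilon$ with probability at least $1-e^{-K}$. On this event, Lemma~\ref{lem:smallball} gives (S3). None of the constants depends on $\theta_0$ or $M_1$. Theorem~\ref{thm:upper} yields $\Err(C\epsilon)\le\epsilon+4e^{-K}$, with a budget of at most
\begin{equation}
 n^C\exp(C\epsilon^{-2-2/a}/m).
 \label{eq:budget}
\end{equation}
Take $\epsilon=M_1\{n^{-a/(2a+1)}+(m\log N)^{-a/(2a+2)}\}$, which tends to zero uniformly as $n\to\infty$. For large $M_1$, \eqref{eq:budget} is at most $n^CN^{1/2}$. This is at most $N$ when $N\ge n^{2C}$, proving the theorem.

If $\epsilon\asymp n^{-a/(2a+1)}$, then $\epsilon^{-2-2/a}\asymp nK_n$. Thus \eqref{eq:logN} and \eqref{eq:budget} prove the corollary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pointwise}]
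Condition on $\Lambda$, and write $\Pi_\Lambda$ for the resulting Gaussian prior. Put $K=\lfloor c\epsilon^{-1/\alpha}\rfloor$ and $u=\theta-\theta_0$. Let $\mathcal S\theta$ be obtained by adding $hu_j$ to $\theta_j$ for each $j\le K$. On $B(\theta_0,\epsilon)$ we have $\norm{\mathcal S\theta-\theta}\le h\epsilon$ and
\begin{align*}
 \sum_{j\le K}j^{2\alpha+1}\{(\mathcal S\theta)_j^2-\theta_j^2\}
 &=\sum_{j\le K}j^{2\alpha+1}\{2h\theta_{0j}u_j+(2h+h^2)u_j^2\}\\
 &\le hK(2RK^\alpha\epsilon+3K^{2\alpha}\epsilon^2).
\end{align*}
For small $c$ this is at most $hK\Lambda^2/3$, uniformly in $\Lambda$. The Jacobian of $\mathcal S$ on the first $K$ coordinates is $(1+h)^K\ge2^{hK}$. A change of variables gives, for compact $\cA\subset B(\theta_0,\epsilon)$,
\[
 \Pi_\Lambda(\cA^{h\epsilon})\ge\Pi_\Lambda(\mathcal S\cA)\ge2^{hK}e^{-hK/6}\,\Pi_\Lambda(\cA)\ge e^{hK/2}\,\Pi_\Lambda(\cA).
\]
Integrating over $\Lambda$ shows that the prior is $(K/2,\epsilon)$-expanding on this ball. Apply Lemma~\ref{lem:regchi} and Theorem~\ref{thm:lower}.
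\end{proof}

\section{Proofs for nonparametric decompounding}
\label{app:dec}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
For $f\in\mathcal L^2([0,1]^d)$, put $\widehat f(\bm t)=\int e^{2\pi\mathbf i\bm t^\top x}f(x)\,\mathrm dx$. Bessel's inequality on $[0,L_0]^d$ and the Cauchy--Schwarz inequality give
\begin{equation}
 \sum_{\bm t\in\mathcal T}|\widehat f(\bm t)|^2\le L_0^d\norm f_2^2,\qquad|\widehat f(\bm t)|\le\norm f_2.
 \label{eq:bessel}
\end{equation}
Conditioning on the count shows that
\[
 s(\beta,p)=\Bigl(e^{-\beta},\bigl(\Upsilon(\beta,\widehat p(\bm t))\bigr)_{\bm t\in\mathcal T}\Bigr),
 \qquad\Upsilon(\beta,z)=e^{-\beta}(e^{\beta z}-1).
\]
The function $\Upsilon$ is smooth and vanishes at $z=0$. On $\mathcal I\times\{|z|\le1\}$, it and its derivatives in $\beta$ are therefore $O(|z|)$. In a direction $(b,f)$, the first and second derivatives of the coordinate indexed by $\bm t$ are bounded by
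\[
 C(|b||\widehat p|+|\widehat f|)\qquad\text{and}\qquad C(b^2|\widehat p|+|b||\widehat f|+|\widehat f|^2).
\]
Since $\norm p_2^2\le2p_+$, \eqref{eq:bessel} shows that $s$ and its first two directional derivatives are bounded on $\Theta$, uniformly in $J$.

For the inverse bound, take $(\beta,p),(\beta',p')\in\Theta_K$, and let $\delta$ be the distance between their summary centers. Since $\Theta$ is bounded, we may assume that $\delta$ is below a small constant. The first coordinate gives $|\beta-\beta'|\le e^{\beta_+}\delta$. Put $f=\beta p-\beta'p'$. The identity $e^{\beta\widehat p}=1+e^\beta\Upsilon(\beta,\widehat p)$, boundedness of $s$, and $|e^{\beta'\widehat p'}|\ge e^{-\beta_+}$ imply
\[
 \Bigl(\sum_{\bm t\in\mathcal T}|e^{\widehat f(\bm t)}-1|^2\Bigr)^{1/2}\le C\delta\le\frac18.
\]

We claim that $|\widehat f|\le1/2$ on $\mathcal T$. This holds at the origin, where $\widehat f=\beta-\beta'$. Between neighboring lattice points, $\widehat f$ changes by at most $2\pi\norm f_1/L_0\le1/2$. Also $|z|\le4|e^z-1|$ for $|z|\le1$. If the claim holds at one point, then at each neighbor $|\widehat f|\le1$, and hence $|\widehat f|\le4/8$. The claim follows by induction along lattice paths.

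We may now use $|z|\le4|e^z-1|$ at every point of $\mathcal T$. Parseval's identity at the integer frequencies gives
\[
 \norm f_2^2\le\sum_{\bm t\in\mathcal T}|\widehat f(\bm t)|^2\le C\delta^2.
\]
Finally, $\beta_-\norm{p-p'}_2\le\norm f_2+|\beta-\beta'|\norm{p'}_2\le C\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
Put $a=\alpha/d>1/2$. We verify the ingredients used in Appendix~\ref{app:reg}.

\emph{Lower bound.} A total is a function of a Poisson process with intensity function $\beta p$. For Poisson processes with intensity functions $f$ and $f'$, the second moment of the likelihood ratio is $\exp\int(f-f')^2/f'$. Taking a function of the process cannot increase this moment. Since $\beta'p'\ge\beta_-p_-/2$ and $\norm{p'}_2^2\le2p_+$ on $\Theta$, Condition~\ref{cond:chi} follows.

Let $K=\lfloor c\epsilon^{-1/a}\rfloor$, and consider $p=1+\sum_{j=2}^{K+1}v_j\varphi_j$ with $\norm v\le6\epsilon$. For small $c$, these functions satisfy the Sobolev constraint. Also $\norm{p-1}_\infty\le C\epsilon\sqrt K\to0$, so they belong to $\mathcal P_\alpha$ for small $\epsilon$. This gives the same packing as before, and Fano's inequality at a fixed intensity gives \eqref{eq:fano}.

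By Proposition~\ref{prop:expand}, the density prior is $(K/2,14\epsilon)$-expanding on $B(p_0,\epsilon)$ for some packing point $p_0$. Apply this to each fixed-$\beta$ section of a compact set and integrate over $\beta$. The joint prior is then expanding, with the same constants, on $\mathcal I\times B(p_0,\epsilon)$. Theorem~\ref{thm:lower} gives \eqref{eq:logN}.

\emph{Upper bound.} Use the construction of Section~\ref{sec:dec}. Then $K\asymp\epsilon^{-1/a}$, $K'\le3L_0^dK$ and $\epsilon\sqrt K\to0$. Proposition~\ref{prop:stable} gives (S1).

For (S2), let $\eta$ be the inner product of a unit vector with the features of one total. Then $|\eta|\le C\sqrt K$. Given a positive count, the total reduced modulo $L_0\mathbb Z^d$ has density at most $2p_+$. Indeed, this holds for one jump, and convolution on the torus preserves the bound. Orthogonality on $[0,L_0]^d$ therefore gives $\E\eta^2\le1+2p_+L_0^d$. For $0\le x\le\epsilon$ and small $\epsilon$, we have $x|\eta-\E\eta|\le1$, so
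\[
 \E e^{x(\eta-\E\eta)}\le1+x^2\E\eta^2\le e^{Cx^2}.
\]
Taking $x=\norm v/m$ and using independence proves (S2) at every point of $\Theta$.

Let $p_*$ be the projection of $p_0$ onto the first $K$ basis functions, and put $\theta_*=(\beta_0,p_*)$. The Sobolev bound gives $\norm{p_*-p_0}_2\le R\epsilon$ and $\norm{p_*-p_0}_\infty\le CK^{1/2-a}\to0$. For small $\epsilon$, every function of integral one within uniform distance $p_-/4$ of $p_*$ thus lies in $\mathcal D_*$. If $K\le n\epsilon^2$, Lemma~\ref{lem:noise} at sample size $n$ and the Lipschitz property of $s$ give $\norm{y-s(\theta_*)}\le C\epsilon$ with probability at least $1-e^{-K}$.

Conditioning the Gaussian prior on $\mathcal D_*$ can only increase the mass of subsets of $\mathcal D_*$. The coefficient ball of radius $\epsilon/2$ about $p_*$ is such a subset, because $\epsilon\sqrt K\to0$. Lemma~\ref{lem:smallball} and the uniform intensity prior give
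\[
 \Pi\{B(\theta_*,\epsilon)\}\ge c\epsilon e^{-CK}\ge e^{-C'K}.
\]

For the last part of (S3), fix $b\in(1/2,a)$. The norm $(\sum_jj^{2b}v_j^2)^{1/2}$ dominates the $\mathcal L^2$ norm of $\sum_jv_j\varphi_j$ and, up to a constant, its uniform norm. In the corresponding Hilbert space, the untruncated Gaussian series has full support, and the coefficient sequences of $\mathcal P_\alpha$ form a relatively compact set. A finite covering shows that balls of any fixed radius about these sequences have mass bounded away from zero. Truncation does not increase the norm, so this bound is uniform in $K$. Taking radius $\min(r/2,c)$ and including the intensity gives the function $\omega$.

Condition~\ref{cond:upper} now holds with uniform constants, and Theorem~\ref{thm:upper} gives the budget \eqref{eq:budget}. The choices of $\epsilon$ in Appendix~\ref{app:reg}, with $a=\alpha/d$, prove both the rate and \eqref{eq:cost}.
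\end{proof}

\section{A sharp parametric threshold}
\label{app:par}

Let $\Q_\theta=\mathrm N(\theta,I_K/n)$, let $y$ be the observed value, and let $\Pi$ be Lebesgue measure on $\R^K$. The exact posterior concentrates at squared distance $K/n$ from $y$. The next result identifies the smallest factor by which ABC must inflate this squared radius.

\begin{theorem}[Variance inflation for Gaussian means]
\label{thm:par}
Fix $t>0$, let $N=e^{tK}$ with $K\to\infty$, and put $v_*=(1-N^{-2/K})^{-1}$.
\begin{enumerate}[label=(\roman*)]
\item If $1<v<v_*$, there is $c>0$ such that
\[
 \post(B^c)+\TV(\mu,\pi_k)\ge1-2e^{-cK}
\]
for every ball $B$ of radius $(vK/n)^{1/2}$, every kernel, and every ABC sampler with budget $N$.
\item If $v>v_*$, there are a Gaussian kernel and an ABC sampler with budget $N$ such that $\post(B^c)+\TV(\mu,\pi_k)\to0$ for $B=B(y,(vK/n)^{1/2})$.
\end{enumerate}
\end{theorem}

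\begin{proof}
Rescale so that $n=1$. Write $\phi_u$ for the $\mathrm N(0,uI_K)$ density. The function $I(v)=\frac12\log\{v/(v-1)\}$ is decreasing, and $I(v_*)=t$.

(i) Choose $t<t'<t''<I(v)$. For small $\delta>0$, define $p<r$ by $1-1/p=(v-1)\delta$ and $1-1/r=v\delta$. Direct integration gives
\[
 K^{-1}\log\norm{\phi_u}_p=-\tfrac12(1-1/p)\log(2\pi eu)+O(\delta^2),
\]
and likewise for $r$, with remainders that do not depend on $u$ or $K$. Hence
\[
 \frac1K\log\frac{\norm{\phi_{u+1}}_r}{\norm{\phi_u}_p}
 =\frac\delta2\bigl[(v-1)\log(2\pi eu)-v\log\{2\pi e(u+1)\}\bigr]+O(\delta^2).
\]
The main term is largest at $u=v-1$, where it equals $-\delta(v-1)I(v)-\frac\delta2\log(2\pi ev)$.

The ball $B$ has volume $|B|\le(2\pi ev)^{K/2}$, because $\phi_v\ge(2\pi ev)^{-K/2}$ on the centered ball of the same radius. For a set $E$ of finite volume, $L=\one_E*\phi_1$ and $\int L=|E|$. H\"older's inequality and Theorem~\ref{thm:young} give, for a sufficiently small fixed $\delta$,
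\[
 \norm{L\one_B}_p\le|B|^\delta\norm L_r\le|E|^{1/p}e^{-(1-1/p)t''K}.
\]
Thus $\int_BL^p\le e^{-(p-1)t''K}\int L$.

Repeat the proof of Theorem~\ref{thm:lower}(i) with $\eta=e^{-t'K}$, replacing the last term of \eqref{eq:slice} by $L_u^p/\eta^{p-1}$. That argument does not require $\Pi$ to be finite. It gives
\[
 \post(B^c)+\TV(\mu,\pi_k)\ge1-e^{-(t'-t)K}-e^{-(p-1)(t''-t')K}.
\]

(ii) Choose $u\in(v_*,v)$ and $t'\in(I(u),t)$, and put $k(z)=\phi_{u-1}(z-y)$. Then $\post=\mathrm N(y,uI_K)$, so $\post(B^c)\to0$. Propose independent pairs with $\theta\sim\post$ and $Z\sim\Q_\theta$. The density of $\pi_k$ relative to this proposal is
\[
 W=\phi_{u-1}(z-y)/\phi_u(\theta-y).
\]
By the law of large numbers, $K^{-1}\log W\to I(u)$ in $\pi_k$-probability. Accept each pair with probability $\min(1,We^{-t'K})$, and return the first accepted pair. Its law is proportional to $\min(1,e^{t'K}/W)\pi_k$, so $\TV(\mu,\pi_k)\to0$. The expected number of calls is $\{1+o(1)\}e^{t'K}$, which is at most $N$ for large $K$.
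\end{proof}

\end{document}
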